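\documentclass[11pt,aps,pre,nofootinbib,notitlepage,a4paper]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\EX}{\mathbb{E}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\et}{\bar\eta}
\newcommand{\eps}{\varepsilon}
\newcommand{\p}{\partial}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\tr}{\mathsf{T}}

\begin{document}

\title{Polynomial-cost importance sampling for large deviations of exclusion processes}
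\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The exponential tilting is the standard efficient change of process for estimating large deviations, but for a system of $n$ interacting sites it is defined by a linear problem of size exponential in $n$. We show, for exclusion processes, that it can be replaced without loss of efficiency by a process that is built and simulated in polynomial time. We consider the symmetric exclusion process on a periodic lattice of side $L$ in any dimension, run for a fixed diffusive time from a typical configuration of a smooth product measure, and smooth linear observables of the currents and occupations. For every $A$ we construct a control of bounded degree in the occupation variables that estimates the generating function with relative variance $O(L^{-A})$. Tail probabilities then need polynomially many samples, provided that the tilt makes the threshold typical and that the current weight does not vanish identically at the final time. Both results extend to weakly asymmetric exclusion when the hydrodynamic control problem has a smooth solution whose field is everywhere at least as strong as the original one. The degree of the control is large and has not been optimized.
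\end{abstract}

\maketitle

\section{Introduction}

Importance sampling (IS) estimates the probability of a rare event by simulating a modified process and reweighting its trajectories. For large deviations, the reference choice is the exponential tilting \cite{bucklew}, which for a Markov process is a Doob transform \cite{ct}. Guyader and Touchette \cite{gt} characterized the asymptotically efficient changes of process by a typicality condition and a steepness condition on the likelihood factor, and showed that the exponential tilting is not the only one. They ended by asking whether anything is gained by abandoning it, given that constructing it amounts to solving the large deviation problem.

The question matters most for many-body systems, where the Doob transform has exponentially many unknowns. In practice one uses controls with fewer parameters, chosen by hand or by optimization \cite{rcl,jw,cloete}. Efficiency has been proved for schemes based on Hamilton--Jacobi equations in finite dimension \cite{dw,vew}, for mean-field diffusions under regularity assumptions \cite{bh}, and for reversible diffusions with polynomial potentials by means of certificates \cite{cs}. We know of no polynomial bound on the cost of IS for the hydrodynamic large deviations of an exclusion process.

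The exponential rates of these deviations are described by macroscopic fluctuation theory \cite{kov,mft}, which also suggests a driving field. The variance of an estimator, however, depends on the tilted process far beyond this scale. Derrida and Sadhu studied the tilted process perturbatively at low density \cite{ds}. The closest rigorous work is that of Dagallier \cite{dag}, building on \cite{bdag}. For the current on a one-dimensional ring, at density $1/2$ and for a small bias, he shows that a field together with a pair interaction reproduces the limiting density fluctuations of the tilted process at long times.

Here we approximate the whole tilted path measure $P^*$ of the exclusion process on a torus of side $L$, in any dimension and for tilts of any fixed strength. For every $A$, we construct a process $Q$ from polynomially many ordinary differential equations, such that
\be
\EX_Q\Big[\Big(\frac{dP^*}{dQ}-1\Big)^2\Big]=O(L^{-A}).
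\label{eqintro}
\ee
This is the relative variance of the estimator of the generating function (Theorem~\ref{thmgf}). The time horizon is fixed on the diffusive scale, the observable is smooth and linear, and the initial configuration is typical for a smooth product measure. For the symmetric process nothing else is required. For the weakly asymmetric process we need Assumption~\ref{hyp}, a smooth hydrodynamic solution obeying a sign condition. For tail probabilities, under the two further conditions of Theorem~\ref{thmprob}, $Q$ performs as well as $P^*$ and needs polynomially many samples. For these systems the answer to the question of \cite{gt} is therefore positive: the same variance is obtained at polynomial instead of exponential cost.

The control solves the Hamilton--Jacobi equation projected on polynomials of degree at most $m$ in the occupation variables. We bound its coefficients in an $\ell^q$ norm with $q$ close to $1$. This norm is weak enough to accommodate the singular short-range correlations found in high dimension, and strong enough that every additional degree gains a power of $L$ outside an extremely unlikely set. A defensive mixture, in the sense of Hesterberg \cite{hest}, takes care of that set. Hierarchical expansions to all orders are familiar for mean-field limits \cite{pp}, where short-range singularities of this kind do not arise.

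Section~\ref{secis} defines the model and the hydrodynamic change of process. Section~\ref{secmain} constructs the control and proves the two theorems, and Sec.~\ref{secex} gives examples. Three supporting estimates are proved in the appendices.

\section{Importance sampling of exclusion processes}
\label{secis}

\subsection{Model and observables}

Let $\TT=(\mathbb Z/L\mathbb Z)^d$, with $n=L^d$ sites. We fix $T>0$, two $C^\infty$ vector fields $b,\theta$ and a $C^\infty$ function $V$ on $[0,T]\times(\mathbb R/\mathbb Z)^d$, and a $C^\infty$ profile $\rho_0$ with values in $(0,1)$. None of these depends on $L$. For a function $f$ we write $f_x=f(t,x/L)$. For a vector field $v$ and neighbors $x,y$, we write $v_{xy}=-v_{yx}=O(1/L)$ for the integral of $v(t,\cdot)$ along the segment from $x/L$ to $y/L$.

Under $P$, the configuration $\eta(t)\in\{0,1\}^\TT$ starts from a given $\zeta$, and a particle jumps from $x$ to a neighbor $y$ at rate $L^2\eta_x(1-\eta_y)e^{b_{xy}}$. The symmetric process has $b=0$. The observable is
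\be
X=\sum_{\text{jumps }x\to y}\theta_{xy}(t)+\int_0^T\sum_xV_x\,\eta_x(t)\,dt .
\ee
The large deviations of $X/n$ occur at speed $n$. The tilting parameter is included in $\theta$ and $V$.

Throughout, $L$ is large enough. The constants $C,c>0$ may change from line to line and depend on the data and on the accuracy $A$ chosen below, but not on $L$, $t$ or the configuration.

\subsection{Exponential tilting and efficiency}

The generating function and the exponential tilting are
\be
Z=\EX_P[e^X],\qquad dP^*=Z^{-1}e^X\,dP .
\ee
If $Q$ is equivalent to $P$, then $e^X\,dP/dQ$ is an unbiased estimator of $Z$ under $Q$, and its relative variance is the left side of \eqref{eqintro}. The estimator $\mathbf 1_{X\ge\xi}\,dP/dQ$ of a tail probability has relative second moment
\be
\cV(Q)=\frac{\EX_Q[(dP/dQ)^2\,\mathbf 1_{X\ge\xi}]}{P(X\ge\xi)^2}.
\ee
A given relative error is reached with a number of samples proportional to $\cV(Q)$. Asymptotic efficiency, as studied in \cite{gt}, means that $\cV(Q)=e^{o(n)}$.

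\subsection{Hydrodynamic change of process}

Let $\sigma=\rho(1-\rho)$. The equations of macroscopic fluctuation theory for $X$ are
\be
\begin{aligned}
\p_t\rho&=\nabla\cdot(\nabla\rho-2\sigma E),&\rho(0)&=\rho_0,\\
-\p_tF&=\nabla\cdot(E-b)+(1-2\rho)\gamma+V,\qquad&F(T)&=0,
\end{aligned}
\label{eqmft}
\ee
where $E=b+\theta+\nabla F$ and $\gamma=|E|^2-|b|^2$.

\begin{assumption}
\label{hyp}
The system \eqref{eqmft} has a $C^\infty$ solution with $0<\rho<1$ and $\gamma\ge0$.
\end{assumption}

\begin{lemma}
\label{lemssep}
Assumption~\ref{hyp} always holds when $b=0$.
\end{lemma}

\begin{proof}
The sign of $\gamma$ is clear, and existence is standard. Put a H\"older function $\tilde\rho$ with values in $[0,1]$ in place of $\rho$ in the second equation. This is a semilinear heat equation with quadratic growth in $\nabla F$, and the maximum principle bounds $F$ independently of $\tilde\rho$. By \cite[Ch.~V]{lsu}, it has a classical solution whose gradient is also bounded independently of $\tilde\rho$. The first equation then has a solution $\rho$, which stays in $(0,1)$ by comparison with the solutions $0$ and $1$. Duhamel's formula bounds a H\"older norm of $\rho$ in terms of $\sup|E|$. Schauder's theorem, in a H\"older space of smaller exponent, gives a fixed point of $\tilde\rho\mapsto\rho$, and parabolic regularity makes it smooth.
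\end{proof}

We fix a solution as in Assumption~\ref{hyp} for the rest of the paper. Let $\nu_t$ be the product Bernoulli measure with densities $\rho_x$, and put $\et_x=\eta_x-\rho_x$. Let $Q^0$ be the process started from $\zeta$ with rates
\be
c_{xy}=L^2\eta_x(1-\eta_y)e^{E_{xy}} .
\ee
Girsanov's formula and the chain rule for $\sum_xF_x\eta_x$ give
\be
X+\log\frac{dP}{dQ^0}=\sum_xF_x(0)\zeta_x+\int_0^T\Big\{\sum_x(\p_tF_x+V_x)\eta_x+L^2\sum_{x,y}\eta_x(1-\eta_y)(e^{E_{xy}}-e^{b_{xy}})\Big\}dt ,
\ee
where the last sum is over ordered pairs of neighbors. Let $U_t$ be the integrand minus its mean under $\nu_t$. Then
\be
e^X\frac{dP}{dQ^0}=Z_0\,e^Y,\qquad Y=\int_0^TU_t(\eta(t))\,dt ,
\label{eqweight0}
\ee
with an explicit constant $Z_0=Z_0(\zeta)$.

From now on $e=(x,y)$ denotes a bond with $y=x+e_i$. The two jumps across $e$ are combined through the identities
\begin{gather}
\eta_x(1-\eta_y)e^{u}+\eta_y(1-\eta_x)e^{-u}=(\eta_x-\eta_y)\sinh u+(\eta_x-\eta_y)^2\cosh u,\label{eqbond}\\
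(\eta_x-\eta_y)^2=\chi_e+\lambda_e-2\et_x\et_y ,\label{eqsquare}
\end{gather}
where $\chi_e=\rho_x+\rho_y-2\rho_x\rho_y$ and $\lambda_e=(1-2\rho_y)\et_x+(1-2\rho_x)\et_y$. The second equation in \eqref{eqmft} cancels the leading linear part of $U_t$, leaving
\be
U_t=\sum_xO(L^{-1})\,\et_x-\sum_e\gamma_e\,\et_x\et_y,\qquad\gamma_e=(E_i^2-b_i^2)_x+O(L^{-1}).
\label{eqU}
\ee

A bar on a path measure or expectation will mean that $\zeta$ is drawn from $\nu_0$. The following rough estimate is proved in Appendix~\ref{appref}.

\begin{lemma}
\label{lemref}
There is $p_0\in(1,\infty)$ such that, for all $t\le T$ and all functions $\phi\ge0$,
\be
\bar\EX^0[\phi(\eta(t))]\le e^{Cn/\sqrt L}\,\|\phi\|_{L^{p_0}(\nu_t)},\qquad\bar\EX^0[e^{4Y}]\le e^{Cn/\sqrt L}.
\ee
\end{lemma}

\section{Polynomial control approach to efficiency}
\label{secmain}

\subsection{Construction}

For a function $\Phi_t(\eta)$, let $D_{xy}\Phi$ be its value at $(\eta_x,\eta_y)=(0,1)$ minus its value at $(1,0)$. Let $Q^\Phi$ be the process with rates $c_{xy}e^{D_{xy}\Phi}$, and define
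\be
\cH(\Phi)=\sum_{x,y}c_{xy}\big(e^{D_{xy}\Phi}-1\big)+U,\qquad R=\p_t\Phi+\cH(\Phi).
\ee
If $\Phi_T=0$, then Girsanov's formula and \eqref{eqweight0} give
\be
e^X\frac{dP}{dQ^\Phi}=\hat Z\exp\int_0^TR_t(\eta(t))\,dt,\qquad\hat Z=Z_0\,e^{\Phi_0(\zeta)} .
\label{eqweight}
\ee
The Doob transform corresponds to $R=0$.

Fix an integer $A\ge1$ and set
\be
m=40d(A+d+3),\qquad\alpha=L^{-A}.
\ee
Let $\cH_m$ be $\cH$ with $e^{D_{xy}\Phi}$ replaced by its Taylor polynomial of degree $m$. Let $\Pi_t$ be the orthogonal projection in $L^2(\nu_t)$ on polynomials of degree at most $m$. It discards the products of more than $m$ distinct factors $\et_x$. Our control is the polynomial of degree at most $m$ that solves
\be
\p_t\Phi+\Pi_t\cH_m(\Phi)=0,\qquad\Phi_T=0 .
\label{eqgal}
\ee
This is a system of $O(n^m)$ ordinary differential equations. The change of process is the mixture
\be
Q=(1-\alpha)\,Q^\Phi+\alpha\,Q^0 .
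\label{eqQ}
\ee

For tail probabilities we also need a perturbation of \eqref{eqgal}. For complex $h$, replace $D_{xy}\Phi$ by $D_{xy}\Phi+h\theta_{xy}$ and $U$ by $U+h\sum_xV_x\eta_x$ in $\cH$ and $\cH_m$. We write $\Phi^h$ and $R^h$ for the corresponding solution and residual.

\subsection{Norms}

Write
\be
\Phi=\sum_{j=0}^m\ \sum_{x_1,\dots,x_j}a_j(x_1,\dots,x_j)\,\et_{x_1}\cdots\et_{x_j},
\ee
with symmetric kernels $a_j$ that vanish when two arguments coincide. For any kernel $a$ of $j\ge1$ variables, let $a^\sharp$ be the maximum of $|a|$ over simultaneous translations of the variables, and define
\be
\|a\|=\eps^{1-j}\Big(\frac1n\sum_{x_1,\dots,x_j}(a^\sharp)^q\Big)^{1/q},\qquad q=\frac{4d}{4d-1},\qquad\eps=n^{1/q-1}=L^{-1/4}.
\label{eqnorm}
\ee
For $j=0$ put $\|a\|=|a|/n$.

A \emph{bond family} is a collection $B=(B_e)$ of polynomials such that $B_e$ does not depend on the two sites of $e$. Its kernels have $x$ as an additional variable. The norm of a polynomial or bond family is the sum of the norms of its kernels, over degrees and bond directions.

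The norm is invariant under permuting the variables or shifting one of them. H\"older's inequality and the translation invariance of $a^\sharp$ give the following rules.
\begin{enumerate}
\item[(N1)] If one variable is fixed, the sum of $a^\sharp$ over the others is at most $\|a\|$.
\item[(N2)] Summing over a variable does not increase the norm. Eliminating a variable by placing it at a fixed offset from another multiplies the norm by at most $\eps$. Introducing a variable at a fixed offset multiplies it by $\eps^{-1}$.
\item[(N3)] The kernel $a(x,\mathbf y)a'(x,\mathbf z)$ has norm at most $\|a\|\,\|a'\|$.
\item[(N4)] Consider an operator on kernels of $j$ variables with a translation-invariant matrix, whose absolute row sums are at most $r_1$ and absolute column sums at most $r_2$. Its norm is at most $r_1^{1-1/q}r_2^{1/q}$.
\end{enumerate}
Since $\et_z^2=\sigma_z+(1-2\rho_z)\et_z$, (N2) and (N3) show that bond families of bounded degree satisfy $\|BB'\|\le C\|B\|\|B'\|$. The terms of $BB'$ that come from a repeated site have norm at most $C\eps\|B\|\|B'\|$.

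The reason for this norm is the following bound on a homogeneous polynomial $\Psi$ of degree $j\ge1$:
\be
\|\Psi\|_{L^p(\nu_t)}\le C_j\,n\,(p/n)^{j/(4d)}\,\|\Psi\|,\qquad p\ge2 .
\label{eqmoment}
\ee
To prove it, note that the map from kernels to polynomials has norm at most $1$ from $\ell^1$ to $L^p$. By hypercontractivity \cite[Ch.~10]{od}, it has norm at most $C_jp^{j/2}$ from $\ell^2$ to $L^p$. The Riesz--Thorin theorem gives $C_jp^{j/(4d)}$ from $\ell^q$ to $L^p$, and the $\ell^q$ norm of the kernel is at most $n\eps^j\|\Psi\|$.

The gradient of a kernel is $\nabla a(e;\mathbf z)=L[a(y,\mathbf z)-a(x,\mathbf z)]$ when $\mathbf z$ avoids $e$, and zero otherwise. We put $|a|_*=\|a\|+\|\nabla a\|$. Let $\cS$ be the stirring generator on kernels, which exchanges the two sites of every bond at rate $1$, and let $S_t=e^{tL^2\cS}$. We will meet three types of source terms:
\begin{enumerate}
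\item[(I)] a polynomial $u$, whose \emph{size} is $\|u\|$;
\item[(II)] $u=\sum_e\et_x\et_yB_e$, whose size is $\|B\|$;
\item[(III)] $u=L\sum_e(\et_x-\et_y)B_e$, whose size is $\|B\|$.
\end{enumerate}

\begin{lemma}
\label{lemsemi}
Let $0<t\le T$, and let $u$ be a homogeneous source of size $1$ and degree between $1$ and $m$. Then $|S_tu|_*\le Ct^{-5/8}$ for types \emph{(I)} and \emph{(II)}, and $|S_tu|_*\le C(L^{-2}+t)^{-1}$ for type \emph{(III)}.
\end{lemma}

The proof is in Appendix~\ref{appsemi}.

\subsection{Bounds on the control}

Put $\bar E_e=LE_{xy}$. For a pair kernel $a$, let $g$ be the bond family of degree one with kernel $2\nabla a$, and define
\be
f^\flat(a)=\sum_e\Big[\tfrac12\chi_e\,g_e^2+\lambda_e\bar E_e\,g_e-\gamma_e\et_x\et_y\Big],
\label{eqflat}
\ee
with repeated sites discarded in $g_e^2$. This is the only truly nonlinear part of \eqref{eqgal}. The next lemma, proved in Appendix~\ref{appric} from $\gamma\ge0$, says that it causes no blow-up.

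\begin{lemma}
\label{lemric}
There are pair kernels $\hat a(t)$, continuous in $t$, with $|\hat a(t)|_*\le C$ and
\be
\lim_{L\to\infty}\ \sup_{t\le T}\Big|\hat a(t)-\int_t^TS_{s-t}f^\flat(\hat a(s))\,ds\Big|_*=0 .
\ee
\end{lemma}

\begin{proposition}
\label{propctrl}
There is $h_0>0$ such that, for $|h|\le h_0$, the solution $\Phi^h$ exists on $[0,T]$, is holomorphic in $h$, and satisfies
\be
|a_j(t)|_*\le C(T-t)^{3/8}+C\eps\log L,\qquad1\le j\le m .
\label{eqaj}
\ee
For $h=0$, we also have $\|a_0\|+|a_1|_*\le C\eps\log L$.
\end{proposition}

\begin{proof}
Suppose that $|a_j|_*\le M$ for $1\le j\le m$ on an interval $[t_0,T]$. We show that these norms are then bounded by a constant independent of $M$, once $h_0$ is small and $L$ is large. Constants depending on $M$ are written $C_M$.

\emph{Step 1: the equations for the kernels.} For a bond $e$, write
$\Phi=\Phi^\emptyset+\et_x\Phi^x+\et_y\Phi^y+\et_x\et_y\Phi^{xy}$,
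with four coefficients that do not depend on $\eta_x,\eta_y$. Let $\p_x\Phi=\Phi^x+\et_y\Phi^{xy}$ be the discrete derivative in $\eta_x$. Then
\be
D_{xy}\Phi=\Phi^y-\Phi^x+(\rho_y-\rho_x)\Phi^{xy}=\p_y\Phi-\p_x\Phi-(\eta_x-\eta_y)\Phi^{xy}.
\label{eqD}
\ee
By (N2), the bond family $(\Phi^{xy})$ has norm at most $C_M\eps$. Put $G_e=LD_{xy}\Phi$ and $\tilde G_e=G_e+hL\theta_{xy}$. Up to an error of norm $C_M\eps$, the part of degree $j-1$ of $\tilde G$ is the family $g_j$ with kernel $j\nabla a_j$, where we include $hL\theta_{xy}$ in $g_1$.

By \eqref{eqbond}, the two jumps across $e$ contribute to $\cH_m$ the amount
\be
L(\eta_x-\eta_y)\tilde G_e+(\eta_x-\eta_y)^2\big(\bar E_e\tilde G_e+\tfrac12\tilde G_e^2\big)+\frac1L\sum_{i=1}^mw_{e,i}(\eta_x,\eta_y)\,\tilde G_e^i ,
\label{eqexpand}
\ee
with bounded $w_{e,i}$. The last term gives sources of types (I) and (II) and size $C_M/L$.

We expand $(\eta_x-\eta_y)^2$ by \eqref{eqsquare} and first treat $\sum_e[L(\eta_x-\eta_y)+\chi_e\bar E_e]\tilde G_e$. The part proportional to $h$ is, after summation by parts, a polynomial of degree at most one and norm $O(|h|)$. So is $h\sum_xV_x\eta_x$. With $j_e=L(\rho_x-\rho_y)+\chi_e\bar E_e$ and \eqref{eqD}, the other part equals
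\begin{multline}
L^2\sum_e(\et_x-\et_y)(\Phi^y-\Phi^x)+L\sum_ej_e(\p_y\Phi-\p_x\Phi)\\
+L\sum_e\big[L(\rho_y-\rho_x)(\et_x-\et_y)-j_e(\eta_x-\eta_y)\big]\Phi^{xy}.
\end{multline}
The first sum is $L^2\cS$ acting on the kernels. By the first equation in \eqref{eqmft}, the second is $\sum_x(\dot\rho_x+O(1/L))\p_x\Phi$. Up to a source of type (I) and size $C_M/L$, it cancels the term $-\sum_x\dot\rho_x\p_x\Phi$ that arises in $\p_t\Phi$ from the time dependence of $\et$. The third consists of sources of types (I) and (III) and size $C_M\eps$.

In the remaining terms we replace $\tilde G$ by $\sum_jg_j$ and discard repeated sites, which again changes the sizes by $C_M\eps$. Let $W_i=\sum_{k+l=i}g_{k+1}g_{l+1}$, with repeated sites discarded and $g_j=0$ unless $1\le j\le m$. Using \eqref{eqU}, we obtain $-\dot a_j=L^2\cS a_j+f_j+\text{error}$, where
\be
f_j=\sum_e\Big[\tfrac12\chi_eW_j+\lambda_e\big(\bar E_eg_j+\tfrac12W_{j-1}\big)-\et_x\et_y\big(\gamma_e\mathbf 1_{j=2}+2\bar E_eg_{j-1}+W_{j-2}\big)\Big].
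\label{eqfj}
\ee
The error has a part of type (I) and size $C|h|$, and parts of types (I)--(III) and size $C_M\eps$. By Duhamel's formula and Lemma~\ref{lemsemi}, it contributes at most $C_M\delta$ to $|a_j|_*$, where $\delta=|h|+\eps\log L$.

\emph{Step 2: closing the estimates.} Let $y_j=|a_j|_*$. We use the singular Gronwall lemma \cite[Lemma~7.1.1]{henry} repeatedly. Every term of $f_1$ contains a factor $g_1$, so
\be
y_1(t)\le C_M\delta+C_M\int_t^T(s-t)^{-5/8}y_1(s)\,ds,
\ee
and $y_1\le C_M\delta$. Hence every term of every $f_j$ that contains $g_1$ has size at most $C_M\delta$ and can be added to the error.

What remains of $f_2$ is $f^\flat(a_2)$. By Lemma~\ref{lemric}, $w=|a_2-\hat a|_*$ satisfies
\be
w(t)\le C_M\delta+o(1)+C\int_t^T(s-t)^{-5/8}\,w(s)(1+w(s))\,ds .
\ee
If $C_M\delta+o(1)$ is small enough, a continuity argument gives $w\le1$. Thus $y_2\le C_2$, with $C_2$ independent of $M$.

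For $j\ge3$, what remains of $f_j$ involves only $g_2,\dots,g_j$, and $g_j$ appears linearly, multiplied by $g_2$ or by a bounded coefficient. If $C_M\delta\le1$, then
\be
y_j(t)\le1+C\int_t^T(s-t)^{-5/8}\Big(1+y_j(s)+\sum_{i<j}y_i(s)^2\Big)ds .
\ee
By induction $y_j\le C_j$, with $C_j$ independent of $M$. We now take $M=2\max(1,C_2,\dots,C_m)$, then $h_0$ small and $L$ large. The bound $M$ is never reached, so the solution extends to $[0,T]$. It is holomorphic because the equation is polynomial in $h$.

All sources of types (I) and (II) now have bounded size, and those of type (III) have size $C\eps$. Lemma~\ref{lemsemi} therefore gives \eqref{eqaj}. Finally $a_0$, which does not enter the other equations, is the integral of $f_0=\frac12\sum_e\chi_eg_1^2$ and of the error. This gives the last claim.
\end{proof}

By \eqref{eqD} and (N1), the proposition implies that $|D_{xy}\Phi^h|\le C/L$ for every configuration.

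\subsection{Size of the residual}

We first compare $Q^\Phi$ with $Q^0$. Here $h=0$.

\begin{lemma}
\label{lemtransfer}
Every event $\cE$ satisfies $\bar Q^\Phi(\cE)\le e^{nL^{-1/3}}\,\bar Q^0(\cE)^c$.
\end{lemma}

\begin{proof}
By (N1), the matrix $(\p_xG_e)$ has bounded absolute row and column sums for every $\eta$, and so a bounded operator norm. The constant part of $G_e$ is $O(\eps\log L)$, and its other kernels have $\ell^2$ norm $O(\eps)$. Hence $\EX_{\nu_t}\sum_eG_e^2\le nL^{-1/3}$. The concentration inequality \eqref{eqconc} and Lemma~\ref{lemref} then give
\be
\log\bar\EX^0\exp\Big(c\sum_eG_e(t,\eta(t))^2\Big)\le CnL^{-1/3}.
\label{eqG2}
\ee

Let $\mu=\bar Q^\Phi(\,\cdot\,|\cE)$ and $\varrho=-\log\bar Q^\Phi(\cE)$. Let $H(t)$ be the relative entropy of $\mu$ with respect to $\bar Q^0$ for trajectories up to time $t$, and let $\Lambda_t$ be the density of $\bar Q^\Phi$ with respect to $\bar Q^0$ up to that time. The process
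$\Lambda_t\exp(-\int_0^t\sum c_{xy}(e^{D_{xy}\Phi}-1)^2ds)$
has mean one under $\bar Q^\Phi$. Indeed, its product with $\Lambda_t$ is the exponential martingale of $\bar Q^0$ associated with $2D_{xy}\Phi$. The relative entropy of $\mu$ with respect to $\bar Q^\Phi$ is $\varrho$, so the entropy inequality gives
\be
H(t)\le\varrho+\EX_\mu\log\Lambda_t\le2\varrho+C\int_0^t\EX_\mu\sum_eG_e^2\,ds .
\ee
By \eqref{eqG2} and the entropy inequality, the integrand is at most $C(H(s)+nL^{-1/3})$. Gronwall's lemma gives $H(T)\le C(\varrho+nL^{-1/3})$. Since $\mu(\cE)=1$, we also have $H(T)\ge-\log\bar Q^0(\cE)$.
\end{proof}

We now define the set $\cB$ of bad trajectories. Let $R'=\p_hR^h|_{h=0}$. A trajectory is bad if
\be
\int_0^T\big(|R_t|+|R'_t|\big)(\eta(t))\,dt>\alpha .
\label{eqbad}
\ee
When $\theta(T,\cdot)$ is not identically zero, we add a second condition. Choose a direction $i$ and a cube on which $|\theta_i(T,\cdot)|$ is bounded below. Fix a collection of at least $cn$ disjoint bonds of direction $i$ in this cube. A trajectory is also bad if at some time fewer than $c_1n$ of these bonds have $\eta_x\ne\eta_y$, where $c_1$ is a small constant.

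\begin{lemma}
\label{lembad}
Let $n'=nL^{-1/10}$. There is a set $\cG$ of configurations, with $\nu_0(\cG)\ge1-2e^{-\sqrt n}$, such that every initial configuration $\zeta\in\cG$ satisfies
\be
Q^\Phi(\cB)+\EX^0[e^{2Y};\cB]\le e^{-cn'},\qquad|\Phi_0(\zeta)|\le CnL^{-1/8}.
\ee
\end{lemma}

\begin{proof}
By \eqref{eqgal}, $R^h=(1-\Pi_t)\cH_m(\Phi^h)+(\cH-\cH_m)(\Phi^h)$. The second term is $O(L^{d+1-m})$ for every $\eta$. The first is a polynomial of bounded degree containing only degrees larger than $m$. Its norm is at most $CL\eps^{-1}\le CL^2$, by \eqref{eqexpand} and Proposition~\ref{propctrl}. Taking $p=p_0n'$ in \eqref{eqmoment}, we get
\be
\|R^h_t\|_{L^p(\nu_t)}\le CL^{d+2-m/(40d)}+CL^{d+1-m}\le C\alpha/L .
\ee
Cauchy's formula gives the same bound for $R'$. By Lemma~\ref{lemref} and Minkowski's inequality, the integral in \eqref{eqbad} has $L^{n'}(\bar Q^0)$ norm at most $C\alpha/L$. So \eqref{eqbad} has probability at most $(C/L)^{n'}$ under $\bar Q^0$.

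The configurations in the second condition have probability $e^{-cn}$ under $\nu_t$, by independence. By Lemma~\ref{lemref}, the same is true under $\bar Q^0$ at each time. A trajectory that visits them either ends there or jumps out of them, and the total jump rate is $O(L^{d+2})$. Such a visit therefore has probability at most $e^{-cn}$.

Altogether $\bar Q^0(\cB)\le e^{-n'}$. Lemma~\ref{lemtransfer} gives $\bar Q^\Phi(\cB)\le e^{-cn'}$. Lemma~\ref{lemref} and the Cauchy--Schwarz inequality give $\bar\EX^0[e^{2Y};\cB]\le e^{-cn'}$. By Markov's inequality, the first claim holds, with a smaller $c$, outside a set of $\nu_0$-probability $e^{-cn'}\le e^{-\sqrt n}$.

Finally, $|a_0|\le Cn\eps\log L$, and \eqref{eqmoment} with $p=\sqrt n$ gives $\|\Phi_0-a_0\|_{L^p(\nu_0)}\le CnL^{-1/8}$. Markov's inequality gives the second claim outside a set of probability $e^{-\sqrt n}$.
\end{proof}

\subsection{Efficiency results}

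\begin{theorem}
\label{thmgf}
Suppose that $b=0$, or more generally that Assumption~\ref{hyp} holds. Let $d\ge1$ and $A\ge1$ be integers. For $L$ large enough, Eq.~\eqref{eqgal} has a solution on $[0,T]$, and there is a set $\cG$ with $\nu_0(\cG)\ge1-2e^{-\sqrt n}$ such that, for every initial configuration in $\cG$, the process \eqref{eqQ} satisfies
\be
\frac{\mathrm{Var}_Q(e^X\,dP/dQ)}{Z^2}\le CL^{-A}.
\ee
Moreover, $Z=\hat Z\,(1+O(L^{-A}))$.
\end{theorem}

\begin{proof}
Take $\cG$ from Lemma~\ref{lembad}, and note that $nL^{-1/8}=o(n')$. By \eqref{eqweight0} and \eqref{eqweight},
\be
Z/\hat Z=\EX^\Phi\big[e^{\int R\,dt};\cB^c\big]+e^{-\Phi_0(\zeta)}\,\EX^0[e^Y;\cB].
\ee
The first term is $1+O(\alpha)$ and the second is at most $e^{-cn'}$. This proves the last claim. It also shows that
\be
\frac{dP^*}{dQ^\Phi}=1+O(\alpha)\ \text{ on }\cB^c,\qquad P^*(\cB)\le e^{-cn'} .
\label{eqclose}
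\ee
Since $Q\ge(1-\alpha)Q^\Phi$, we have $dP^*/dQ\le1+C\alpha$ on $\cB^c$. Since $Q\ge\alpha Q^0$ and $dP^*/dQ^0=(\hat Z/Z)e^{Y-\Phi_0(\zeta)}$,
\be
\EX^*\Big[\frac{dP^*}{dQ};\cB\Big]\le\frac C\alpha\,e^{-2\Phi_0(\zeta)}\,\EX^0[e^{2Y};\cB]\le e^{-cn'} .
\label{eqbadmoment}
\ee
The relative variance is $\EX^*[dP^*/dQ]-1$, and the result follows.
\end{proof}

\begin{theorem}
\label{thmprob}
In the setting of Theorem~\ref{thmgf}, suppose that $\theta(T,\cdot)$ is not identically zero. There is $\kappa<\infty$ such that, for $L$ large enough, every initial configuration in $\cG$ and every threshold $\xi$ with $\frac14\le P^*(X\ge\xi)\le\frac34$,
\be
\cV(Q)\le(1+CL^{-A})\,\cV(P^*)\le Cn^\kappa .
\ee
\end{theorem}

\begin{proof}
Let $\pi=\EX^*[e^{\xi-X};X\ge\xi]$, so that $P(X\ge\xi)=Ze^{-\xi}\pi$. Then
\be
\cV(Q)=\pi^{-2}\,\EX^*\Big[e^{2(\xi-X)}\frac{dP^*}{dQ};X\ge\xi\Big]\le(1+C\alpha)\cV(P^*)+\pi^{-2}e^{-cn'}
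\ee
by \eqref{eqclose} and \eqref{eqbadmoment}. Also $1\le\cV(P^*)\le1/\pi$. It is therefore enough to prove that
\be
P^*(\xi\le X\le\xi+4)\ge cn^{-\kappa}.
\label{eqsmall}
\ee

Let $\psi=\p_h\Phi^h|_{h=0}$. Differentiating the residual gives
\be
R'=\p_t\psi+\sum_{x,y}c_{xy}e^{D_{xy}\Phi}(D_{xy}\psi+\theta_{xy})+\sum_xV_x\eta_x .
\ee
Hence, with $X_t$ the observable accumulated up to time $t$,
\be
\cM_t=X_t+\psi_t(\eta(t))-\psi_0(\zeta)-\int_0^tR'\,ds
\ee
is a martingale under $Q^\Phi$, with jumps $D_{xy}\psi+\theta_{xy}$. By \eqref{eqaj} and Cauchy's formula, $L|D_{xy}\psi_t|\le C(T-t)^{3/8}+o(1)$. So the jumps are $O(1/L)$, and the rate $\omega_t$ of the predictable quadratic variation is at most $Cn$. Moreover, there is $t_1<T$, independent of $L$, such that the jumps across the bonds chosen in the definition of $\cB$ have modulus at least $c/L$ for $t\ge t_1$. Let $\tau$ be the first time after $t_1$ at which fewer than $c_1n$ of these bonds have $\eta_x\neq\eta_y$. Then $\omega_t\ge cn$ for $t_1\le t<\tau$, and $\{\tau\le T\}\subset\cB$.

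Outside $\cB$ we have $|X-\psi_0(\zeta)-\cM_T|\le1$. By \eqref{eqclose}, the hypothesis on $\xi$ and Chebyshev's inequality, $y=\xi+2-\psi_0(\zeta)$ satisfies $|y|\le C\sqrt n$. We show that $\cM_T$ is close to $y$ with polynomial probability, using a barrier of Krylov--Safonov type \cite{ks}. Put
\be
s_t=1+\Lambda n(T-t),\qquad z_t=\frac{\cM_t-y}{\sqrt{s_t}},\qquad\varphi(z)=e^{-\beta z^2}-e^{-\beta},
\ee
where the constant $\Lambda$ is so large that $Q^\Phi(|z_{t_1}|\le\frac12)\ge\frac12$. The drift of $s_t^{-\kappa}\varphi(z_t)$ is
\be
\Lambda n\,s_t^{-\kappa-1}\Big[\kappa\varphi+\tfrac12z\varphi'+\frac{\omega_t}{2\Lambda n}\big(\varphi''+O(1/L)\big)\Big].
\ee
For $t_1\le t<\tau$, the ratio $\omega_t/n$ is bounded above and below. We can thus choose $\beta$ so large that $\frac12z\varphi'+\omega_t\varphi''/(2\Lambda n)\ge c$ for $\frac12\le|z|\le1$. We then choose $\kappa$ so large that the bracket is positive for $|z|\le\frac12$ as well.

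The positive part $s_t^{-\kappa}\varphi(z_t)^+$ has at least this drift where $|z_t|<1$, and a nonnegative drift elsewhere. Stopped at $\tau$, it is a submartingale on $[t_1,T]$ with values in $[0,1]$. Its mean at $t_1$ is at least $cn^{-\kappa}$, so
\be
Q^\Phi(|\cM_T-y|\le1)\ge cn^{-\kappa}-Q^\Phi(\cB).
\ee
Outside $\cB$, this event implies $\xi\le X\le\xi+4$. With \eqref{eqclose}, this proves \eqref{eqsmall}.
\end{proof}

\subsection{Interpretation and restrictions}

\emph{Cost.} We regard $\rho$ and $F$, which do not depend on $L$, as given. The vector field of \eqref{eqgal} can be evaluated in $n^{O(m^2)}$ operations. The proofs are unchanged if the equation holds up to a defect $O(\alpha n^{-m}/L)$ in each coefficient, because such a defect has norm $O(\alpha/L)$ and changes $R$ by $O(\alpha/L)$. Euler's scheme achieves this in polynomially many steps, and the estimators remain unbiased. The rates are at most $2L^2$, so a trajectory has $O(L^{d+2})$ jumps on average. Its weight only requires integrals of explicit functions along it. The construction and the simulation thus have polynomial cost. Theorem~\ref{thmgf} also shows that $\hat Z$ approximates $Z$ to any polynomial accuracy without sampling.

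\emph{Steepness.} By \eqref{eqU}, on large scales $Y$ is $-\int\gamma\,(\text{density}-\rho)^2$. The condition $\gamma\ge0$ says that the weight under $Q^0$ is very unlikely to be exponentially larger than its typical value. It plays the role of the steepness condition of \cite{gt}. The polynomial control removes the remaining subexponential fluctuations. Some condition of this kind is to be expected, since for sufficiently negative $\gamma$ a dynamical phase transition is predicted \cite{bd}.

\emph{Restrictions.} The constants depend on $T$. We do not treat reservoirs, an average over the initial configuration inside $Z$, or tail probabilities of observables with $\theta(T,\cdot)=0$. The value of $m$ is far too large for computations. The theorems settle the order of complexity, and make no claim about small $m$.

\section{Examples}
\label{secex}

\subsection{Total current}

Take $\rho_0$ constant, $b=b_0e_1$ with $b_0\ge0$, $\theta=ke_1$ and $V=0$. Then $X=kJ$, where $LJ$ is the net number of jumps in the first direction. The system \eqref{eqmft} is solved by
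\be
\rho=\rho_0,\qquad E=(b_0+k)e_1,\qquad\gamma=k(k+2b_0),\qquad F=(T-t)(1-2\rho_0)\gamma .
\ee
Assumption~\ref{hyp} holds for $k\ge0$ and for $k\le-2b_0$. For $\zeta\in\cG$ of density $\rho_0+o(1)$, Theorem~\ref{thmgf} and Lemma~\ref{lembad} give $\log Z=nT\sigma\gamma+o(n)$.

Fix $\jmath>2T\sigma b_0$, and put $k_*=\jmath/(2T\sigma)-b_0>0$. All constants are uniform for $k\in[k_*/2,2k_*]$. The theorems therefore hold simultaneously on a grid of mesh $n^{-2}$ in this interval, for $\zeta$ outside a set of probability $O(n^2e^{-\sqrt n})$. By convexity, the formula for $\log Z$ extends to all $k$ in the interior of the interval. Chernoff's inequality then shows that $P^*(J\ge n\jmath)$ increases from $o(1)$ to $1-o(1)$ as $k$ crosses $k_*$, and that $\EX^*|J|=O(n)$. The derivative of this probability in $k$ is thus $O(n)$. Some grid point satisfies the hypothesis of Theorem~\ref{thmprob}, and it can be located by bisection, using $Q$ to sample. Consequently
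\be
P(J\ge n\jmath)=\exp\Big(-n\,\frac{(\jmath-2T\sigma b_0)^2}{4T\sigma}+o(n)\Big)
\ee
can be estimated to any fixed relative error at polynomial cost, in every dimension.

In this example the Riccati equation \eqref{eqric} for the pair interaction is diagonal in Fourier space. On a mode where $-\Delta$ has eigenvalue $\mu>0$, it reads $-\dot K=2\sigma\mu K^2-2\mu K-2\gamma$. Its stable equilibrium
\be
K=\frac{1-\sqrt{1+4\sigma\gamma/\mu}}{2\sigma}
\ee
corresponds, for $d=1$, to the pair interaction used in \cite{dag} and to the correlations predicted in \cite{bdlw}.

\subsection{Density observables}

For the symmetric process, take $V=0$ and $\theta=\nabla f$, with $f$ smooth, nonconstant and independent of time. Then $X=\sum_xf_x(\eta_x(T)-\zeta_x)$ measures the change of the density profile. Both theorems apply, whatever the amplitude of $f$ and the profile $\rho_0$. Taking instead $\theta=0$ and any smooth $V$ gives the time-integrated density, to which Theorem~\ref{thmgf} applies. In both cases $\rho$ and $F$ depend in general on space and time.

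\appendix

\section{The hydrodynamic process}
\label{appref}

We prove Lemma~\ref{lemref}. The argument is a crude version of the entropy estimate of Jara and Menezes \cite{jm}, combined with Gross's device of a varying $L^r$ exponent \cite{gross}. We write $\nu=\nu_t$.

\subsection{Concentration}

Let $\Psi$ be a vector-valued function of $\eta$ such that the matrix $(\p_x\Psi_i)$ has operator norm at most $C$ for every $\eta$. Then, for $c$ small enough,
\be
\log\EX_\nu e^{c|\Psi|^2}\le1+2c\,\EX_\nu|\Psi|^2 .
\label{eqconc}
\ee
Indeed, let $\eta^x$ be $\eta$ flipped at $x$, and let $v$ be the unit vector along $\Psi(\eta)$. Then $|\Psi(\eta)|-|\Psi(\eta^x)|\le|v\cdot\p_x\Psi|$, so the squares of the positive parts of these differences sum to at most $C^2$. By \cite[Thm.~6.7]{blm}, $\nu(|\Psi|>\EX_\nu|\Psi|+s)\le e^{-s^2/(2C^2)}$, which implies \eqref{eqconc}.

\subsection{Replacement}

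Let $\ell=\lfloor\sqrt L\rfloor$, and let $\et^\ell_x$ be the average of $\et$ over the cube $x+[0,\ell)^d$. For a probability density $f$ with respect to $\nu$, write $\EX_f$ for the corresponding expectation. Put $\cD_e=\int(\sqrt{f(\eta^e)}-\sqrt{f(\eta)})^2d\nu$, where $\eta^e$ is $\eta$ with the sites of $e$ exchanged, and $\cD=\sum_e\cD_e$. For smooth functions $u^1,\dots,u^d$ with sum $u$, we claim that
\be
\Big|\EX_f\Big[\sum_{x,i}u^i_x\,\et_x\et_{x+e_i}-\sum_xu_x(\et^\ell_x)^2\Big]\Big|\le C\ell\sqrt{n\cD}+Cn/\ell .
\label{eqrepl}
\ee

Let $e=(y,z)$ be a bond not containing $x$. Since $\nu(\eta^e)/\nu(\eta)=1+O(1/L)$, the change of variables $\eta\mapsto\eta^e$ and the Cauchy--Schwarz inequality give $|\EX_f[\et_x(\et_y-\et_z)]|\le C\sqrt{\cD_e}+C/L$. Up to $O(n/\ell)$, the second sum in \eqref{eqrepl} is an average of $\sum_xu_x\et_x\et_{x+z}$ over vectors $z\ne0$ with $|z|\le C\ell$. When $d=1$ we can take $z>0$. Join $e_i$ to $z$ by a path of length $O(\ell)$ that avoids the origin. Each step of the path costs at most $C\sqrt{n\cD}+Cn/L$, which proves \eqref{eqrepl}.

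\subsection{Evolution of the density}

For $k\ge0$, let $g_t$ be the density with respect to $\nu_t$ of the measure $\phi\mapsto\bar\EX^0[\phi(\eta(t))\exp(k\int_0^tU\,ds)]$. Thus $g_0=1$. Let $\Xi=\mathcal L^*1-\p_t\log\nu_t$, where $\mathcal L^*$ is the adjoint in $L^2(\nu_t)$ of the generator of $Q^0$.

Put $\omega_x=\et_x/\sigma_x$ and $j'_e=\rho_x(1-\rho_y)e^{E_{xy}}-\rho_y(1-\rho_x)e^{-E_{xy}}$. A direct computation gives
\be
\Xi=-L^2\sum_ej'_e\big[\omega_x-\omega_y+(\rho_x-\rho_y)\omega_x\omega_y\big]-\sum_x\dot\rho_x\omega_x .
\ee
By the first equation in \eqref{eqmft}, the linear terms cancel up to $O(n/L)$. Hence $\Xi=\sum_{x,i}u^i_x\et_x\et_{x+e_i}+O(n/L)$, with smooth functions $u^i$.

For $1<r\le2$ and $s,s'\ge0$, the inequality between weighted arithmetic and geometric means gives
\be
rs\,(s'^{\,r-1}-s^{r-1})\le(r-1)\big[s'^{\,r}-s^r-(s'^{\,r/2}-s^{r/2})^2\big].
\ee
Let $r$ depend on $t$ and put $f=g_t^r/\int g_t^r\,d\nu$. Differentiating $\int g_t^r\,d\nu_t$ and applying this inequality to each jump, we obtain
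\be
\frac d{dt}\log\|g_t\|_r\le\frac{\dot r}{r^2}\,\EX_f\log f+\frac{r-1}r\Big(\EX_f\Xi-\frac{L^2}2\cD\Big)+k\,\EX_fU .
\label{eqgross}
\ee

First take $k=0$. The entropy inequality and \eqref{eqconc} give $\EX_f\sum_x(\et^\ell_x)^2\le C(\EX_f\log f+n/\ell)$. With \eqref{eqrepl}, this yields $\EX_f\Xi-L^2\cD/2\le C_0(\EX_f\log f+n/\ell)$. For $r(t)=1+e^{-2C_0t}$, the entropy terms in \eqref{eqgross} have a nonpositive total coefficient. So $\|g_t\|_{r(T)}\le e^{Cn/\ell}$, and H\"older's inequality gives the first claim of the lemma.

Next take $k=\ell$ and $r=2$. By \eqref{eqU}, \eqref{eqrepl} and $\gamma\ge0$,
\be
\ell\,\EX_fU\le C\ell^2\sqrt{n\cD}+Cn\le L^2\cD/4+Cn .
\ee
Since $|\Xi|\le Cn$, Eq.~\eqref{eqgross} gives $\bar\EX^0[e^{\ell Y}]\le e^{Cn}$. Jensen's inequality gives the second claim.

\section{The stirring semigroup}
\label{appsemi}

We prove Lemma~\ref{lemsemi}. Related heat kernel and gradient estimates are found in \cite{landim,eh,efx}. The $\ell^1$ bounds that we need have a short direct proof.

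Let $p_s$ be the transition matrix of $\cS$ on $\TT^j$, and let $p^0_s$ be that of $j$ independent walks, with generator $\cS^0$. Both are symmetric and translation invariant. We take $s\le TL^2$ and write $\langle s\rangle=1+s$. A discrete difference of order $k$ of $p^0_s(\mathbf x,\cdot)$ has $\ell^1$ norm at most $C\langle s\rangle^{-k/2}$.

Call a tuple of distinct sites a \emph{contact} if two of its sites are neighbors. Liggett's inequality \cite[Prop.~VIII.1.7]{liggett} says that two stirring particles started at distinct sites lie in a given set with at most the probability that two independent walks do. Applying it to every bond and summing, we get
\be
p_s(\mathbf x,\text{contacts})\le C\langle s\rangle^{-d/2}.
\label{eqcontact}
\ee
The same bound holds for $p^0_s$.

On tuples of distinct sites, $\cS-\cS^0$ vanishes except at contacts. At a contact it is a sum of boundedly many mixed second differences, one for each neighboring pair. For $\mathbf x$ with distinct sites, Duhamel's formula reads
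\be
(p_s-p^0_s)(\mathbf x,\cdot)=\int_0^s\sum_{\mathbf w\text{ contact}}p_u(\mathbf x,\mathbf w)\,\big((\cS-\cS^0)p^0_{s-u}\big)(\mathbf w,\cdot)\,du .
\label{eqduh}
\ee
We draw three consequences.
\begin{enumerate}
\item[(i)] The $\ell^1$ norm of \eqref{eqduh} is at most $C\int_0^s\langle u\rangle^{-1/2}\langle s-u\rangle^{-1}du\le C\langle s\rangle^{-1/2}\log(2+s)$.
\item[(ii)] Its first differences in the end point have $\ell^1$ norm at most $C\int_0^s\langle u\rangle^{-1/2}\langle s-u\rangle^{-3/2}du\le C\langle s\rangle^{-1/2}$.
\item[(iii)] Let $\mathbf x,\mathbf x'$ have distinct sites and differ by one step of one particle. By (i), $p_s(\mathbf x,\cdot)-p_s(\mathbf x',\cdot)$ has $\ell^1$ norm at most $C\langle s\rangle^{-1/2}\log(2+s)$. By the Markov property at time $u/2$ and \eqref{eqcontact}, the sum of $|p_u(\mathbf x,\mathbf w)-p_u(\mathbf x',\mathbf w)|$ over contacts is at most $C\langle u\rangle^{-1}\log(2+u)$. Inserting this in \eqref{eqduh}, the difference of $p_s-p^0_s$ between $\mathbf x$ and $\mathbf x'$ has $\ell^1$ norm at most $C\langle s\rangle^{-1}\log^2(2+s)$.
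\end{enumerate}

Set $s=L^2t$. The matrix of $\nabla S_t$ has row sums at most $CL\langle s\rangle^{-1/2}$ by (iii). Its column sums obey the same bound by (ii) and symmetry. By (N4), $\nabla S_t$ and its transpose have norm at most $C(L^{-2}+t)^{-1/2}$, while $S_t$ has norm at most $1$. This proves the lemma for type (I). A source of type (III) is the symmetrization of $-\nabla^\tr B$, so splitting $S_t=S_{t/2}S_{t/2}$ proves it for type (III).

A source $u$ of type (II) and size $1$ is supported on contacts and has norm at most $C\eps^{-1}$. By \eqref{eqcontact} and (N4), $\|S_tu\|\le C(L^2t)^{-1/8}\eps^{-1}=Ct^{-1/8}$. Splitting again gives the bound $Ct^{-5/8}$.

We record two by-products for Appendix~\ref{appric}. Let $S^0_t=e^{tL^2\cS^0}$. The bounds for types (I) and (II) hold for $S^0_t$, also for kernels with diagonal entries. Moreover, for a source $u$ of type (I) or (II) and size $1$,
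\be
|(S_t-S^0_t)u|_*\le t^{-5/8}\,\iota(L^2t),
\label{eqdiff}
\ee
where diagonal entries are discarded before taking the norm, and $\iota$ is a bounded function tending to $0$ at infinity. For type (I) this follows from (N4), since (i) and (iii) improve the row sums. For type (II), write
\be
S_t-S^0_t=(S_{t/2}-S^0_{t/2})S_{t/2}+S^0_{t/2}(S_{t/2}-S^0_{t/2}).
\ee
The first term is covered by the bound for type (I). In the second, the columns of $p_s-p^0_s$ indexed by contacts have sums tending to zero by (i), and the row sums over contacts are $O(\langle s\rangle^{-d/2})$.

\section{The pair interaction}
\label{appric}

We prove Lemma~\ref{lemric}. In this appendix $\nabla$ is the unrestricted gradient, $(\nabla v)_e=L(v_y-v_x)$, and $\Delta=-\nabla^\tr\nabla$. Define
\be
(\mathsf Bv)_e=\bar E_e[(1-2\rho_y)v_x+(1-2\rho_x)v_y],\qquad\Theta=\Delta+\nabla^\tr\mathsf B .
\ee
Let $\chi$ and $\Gamma$ be the diagonal matrices with entries $\chi_e\ge0$ and $2\gamma_x\ge0$. Consider the matrix equation
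\be
-\dot K=\Theta^\tr K+K\Theta+K\nabla^\tr\chi\nabla K-\Gamma,\qquad K(T)=0 .
\label{eqric}
\ee
The matrix $-K$ solves the Riccati equation of a linear-quadratic regulator with nonnegative costs, so $K$ exists on $[0,T]$ and is symmetric. We take $\hat a$ to be the off-diagonal part of $K/2$.

\subsection{Kernel bounds}

For a matrix $k$, let $\|k\|_p$ be the $L^p$ norm of $n\,k^\sharp(0,\cdot)$ with respect to the uniform probability on $\TT$. Then $\|k\|_q=\|k\|$, the norms increase with $p$, and products obey Young's convolution inequality. We work with $p=3d/(3d-1)>q$, for which $\|e^{t\Delta}\|_p\le Ct^{-1/6}$ and $\|e^{t\Delta}\nabla^\tr\|_p\le Ct^{-2/3}$.

The propagator of $\Theta$ satisfies $W(t,s)=e^{(t-s)\Delta}+\int_s^te^{(t-u)\Delta}\nabla^\tr\mathsf B\,W(u,s)\,du$. The singular Gronwall lemma gives
\be
\|W(t,s)\|_p\le C(t-s)^{-1/6},\qquad\|W(t,s)\nabla^\tr\|_p\le C(t-s)^{-2/3}.
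\label{eqW}
\ee

Fix $t_0$, and let the matrix $z(t)$ solve $\dot z=(\Theta+\nabla^\tr\chi\nabla K)z$ with $z(t_0)=I$. By \eqref{eqric}, $\frac d{dt}(Kz)=-\Theta^\tr Kz+\Gamma z$. Therefore
\be
K(t)z(t)=-\int_t^TW(u,t)^\tr\Gamma(u)z(u)\,du,\qquad(I+\cT)z=W(\cdot,t_0).
\label{eqfb}
\ee
Here $\cT=\cA\Gamma$ acts on $L^2([t_0,T]\times\TT)$, and $\cA$ has the kernel
\be
\cA(t,u)=\int_{t_0}^{t\wedge u}W(t,s)\nabla^\tr\chi\nabla W(u,s)^\tr\,ds .
\ee
By \eqref{eqW}, $\|\cA(t,u)\|_p\le C|t-u|^{-1/3}$. So $\cA$ is bounded on $L^2$, and it is positive semidefinite by its form. Since $\Gamma\ge0$,
\be
(I+\cT)^{-1}=I-\cA\,\Gamma^{1/2}(I+\Gamma^{1/2}\cA\,\Gamma^{1/2})^{-1}\Gamma^{1/2}
\ee
is bounded on $L^2$, uniformly in $L$ and $t_0$.

By Young's inequality, all entries of the kernel of $\cT^{3d}$ are at most $C/n$. In the identity
\be
(I+\cT)^{-1}=\sum_{i<6d}(-\cT)^i+\cT^{3d}(I+\cT)^{-1}\cT^{3d},
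\ee
the last term thus has entries at most $C/n$, by the Cauchy--Schwarz inequality. It follows that $\|z(t)\|_p\le C(t-t_0)^{-1/6}$. Inserting this in \eqref{eqfb} at $t=t_0$, and using $2/3+1/6<1$, we obtain
\be
\|K(t_0)\|_p+\|\nabla K(t_0)\|_p\le C .
\label{eqKp}
\ee
In particular $|\hat a|_*\le C$.

\subsection{Comparison with stirring}

Equation \eqref{eqric} can be written as
\be
K(t)=\int_t^TS^0_{s-t}\big[u_K(s)-\Gamma(s)\big]ds,\qquad u_K=K\nabla^\tr\chi\nabla K+\mathsf B^\tr\nabla K+K\nabla^\tr\mathsf B,
\ee
and $\|u_K\|_p\le C$ by \eqref{eqKp}. On the other hand, the kernel of $2f^\flat(\hat a)$ is $u^\circ_K-\tilde\Gamma$. Here $u^\circ_K$ is obtained from $u_K$ by deleting the entries $\nabla K(e,z)$ with $z\in e$, and then the diagonal. The matrix $\tilde\Gamma$ has the entry $\gamma_e$ at the two ends of each bond $e$. We pass from one expression to the other in three steps.

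First, a matrix with bounded $p$-norm has entries $O(L^{-1/3})$. Its restriction to a bounded set of offsets thus has $q$-norm $O(\eps^{-1}L^{-1/3})=O(L^{-1/12})$. Hence $\|u_K-u^\circ_K\|=O(L^{-1/12})$.

Second, the rows of $\tilde\Gamma$ sum to $2\gamma_x+O(1/L)$. So $\tilde\Gamma-\Gamma$ is a finite sum of unscaled differences of bounded kernels supported on bounded offsets, plus a diagonal matrix of order $1/L$. This gives $|S^0_t(\tilde\Gamma-\Gamma)|_*\le Ct^{-5/8}\langle L^2t\rangle^{-1/2}$.

Third, \eqref{eqdiff} allows us to replace $S^0$ by $S$. All three errors tend to zero after integration in time, uniformly in $t$, by dominated convergence. This proves Lemma~\ref{lemric}.

\end{document}
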